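# Multi-Signal Total Least Squares Phase Retrieval: Unknown Signals Calibrate the Sensing Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study phase retrieval when many unknown signals are measured with the same uncertain sensing vectors. Let $A$ be an $M\times N$ complex Gaussian sensing matrix and let $X$ contain $K$ Gaussian signals. We prove three results, each for $M$ and $K$ at least a constant multiple of $N$. First, the magnitudes $|AX|$ alone determine $AX$, up to row phases, column phases and conjugation, among all rank-$N$ matrices of comparable spectral norm. The inverse map is Lipschitz with a constant independent of the dimensions. Second, with exact measurements, multi-signal total least squares (TLS) removes all but a fraction $O(N/M+\log N/N)$ of the squared sensing vector error. Third, a projected gradient method recovers $AX$ at a linear rate from a calibration with any fixed signal-to-noise ratio.

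**Index Terms.** Phase retrieval, total least squares, self-calibration, sensing vector error, low-rank matrices.

## I. Introduction

Phase retrieval estimates a signal in $\mathbb C^N$ from the magnitudes of its inner products with $M$ sensing vectors. In imaging through scattering media these vectors come from a calibration, and the same device then measures many unknown signals. Let the sensing vectors be the rows of $A\in\mathbb C^{M\times N}$ and the signals be the columns of $X\in\mathbb C^{N\times K}$. The data are

$$B=|AX|+E_B,\qquad A_0=A+E_A, \tag{1}$$

where $E_B$ is a real measurement error and $E_A$ is a calibration error. We call $Z=AX$ the *field*.

For $K=1$, Gupta and Dokmanić [1] adapted total least squares (TLS) [2] to correct both errors. They showed that the optimal correction moves each sensing vector only along the estimated signal. The correction therefore has rank one, and it removes at most a fraction $O(1/N)$ of an iid Gaussian calibration error. They proposed as future work to denoise the sensing vectors with many signals, so that later signals need no correction.

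We take up this problem through the program

$$\min_{\hat A,\hat X}\ \|\hat A-A_0\|_F^2+\frac{\lambda}{K}\big\||\hat A\hat X|-B\big\|_F^2\quad\text{s.t.}\quad \|\hat A\|\le2\sqrt M,\ \ \|\hat X\|\le2\sqrt K. \tag{MTLS}$$

It fits magnitudes, whereas [1] fits their squares. The spectral norm constraints suit entries of unit variance.

Throughout, $D_1$ and $D_2$ are diagonal unitary matrices and $Q$ is invertible. The measurements cannot distinguish $(A,X)$ from $(D_1AQ,\,Q^{-1}XD_2)$ or from its conjugate. We therefore define

$$\operatorname{dist}(W,Z)=\min_{D_1,D_2}\min\big\{\|W-D_1ZD_2\|_F,\ \|W-D_1\bar ZD_2\|_F\big\}.$$

The main question is whether these are the only ambiguities, in a sense that survives noise. Stability of ordinary phase retrieval does not settle it, because errors in $A$ and $X$ can cancel. A direct covering argument also fails, because there are as many unknowns as random variables.

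### A. Related work

With known Gaussian sensing vectors, phase retrieval can be solved by lifting [3] or by local search from a spectral initialization [4], [5]. With known inputs, the same methods calibrate an optical system one row at a time [6], [7]. Gupta et al. [8] recover the field without knowing $A$, by interfering each input with designed reference signals. Here no input is known or controlled.

Other blind models have far fewer unknowns in the operator. Examples are one complex gain per sensor [9] and one probe in ptychography [10]. Low-rank phase retrieval [11] has two unknown factors, but each column is observed through its own known sensing matrix.

Magnitudes of low-rank matrices have been studied through the phaseless rank [12] and the dimension of amoebas [13]. The worst-case complexity of the real version is studied in [14]. These works address a different question from stable recovery. To our knowledge, no earlier work gives a dimension-free error bound or an exact recovery guarantee for an efficient algorithm in model (1) with $M,K=O(N)$.

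We borrow several techniques. Controlling the phase nonlinearity on a small set of entries is familiar from amplitude-based methods [15]. Penalizing a factorization ambiguity and clipping rows come from low-rank recovery [16], [17]. Bounded weights in spectral initialization are analyzed in [18].

### B. Contributions and paper organization

Section II states the results: global stability without any calibration (Theorem 1), denoising by (MTLS) (Theorem 2), and efficient recovery (Theorem 3 and Corollary 1). The linear scaling of $M$ and $K$ is optimal, since the rank constraint is empty when $\min(M,K)\le N$.

Section III shows that first-order errors in $A$ and $X$ cannot cancel. Section IV proves Theorem 1. Its main idea is that any subspace which fits many rows of $|Z|$ must nearly reproduce the true tangent spaces there, and that two such tangent spaces determine the relative phases of two rows. Section V analyzes the algorithm, and Section VI concludes.

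## II. Multi-signal TLS for phase retrieval

### A. Measurement model

The matrices $A$ and $X$ are independent with iid $\mathcal{CN}(0,1)$ entries, and $M,K\le N^{10}$. An event holds *with high probability* (w.h.p.) if it fails with probability $O(N^{-p})$ for every $p$, as $N\to\infty$ with accuracy parameters fixed. Polynomially many such events may be intersected. The model is symmetric under the transposition $(A,X)\mapsto(X^T,A^T)$.

The rows of $A$ are $a_m^T$ and the columns of $X$ are $x_k$. Perturbations $H$ of $A$ and $G$ of $X$ are indexed in the same way. We write $\operatorname{ph}(w)=w/|w|$, with $\operatorname{ph}(0)=1$, and $S=\operatorname{ph}(Z)$. The entrywise product is $\circ$ and the spectral norm is $\|\cdot\|$. The projector onto a subspace $Y$, or onto the range of a matrix $Y$, is $P_Y$. The letters $C,c$ denote positive absolute constants.

If $Y$ has rank $N$ and $\dim\mathcal U\le N$, then

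$$\|P_Y^\perp P_{\mathcal U}\|_F\le\|P_{\mathcal U}^\perp P_Y\|_F\le\|P_{\mathcal U}^\perp Y\|_F/\sigma_N(Y). \tag{2}$$

Indeed, the squares of the first two terms are $\dim\mathcal U-\operatorname{tr}P_YP_{\mathcal U}$ and $N-\operatorname{tr}P_YP_{\mathcal U}$.

### B. Stability and sensing vector denoising

**Theorem 1.** There is an absolute constant $\alpha$ such that, if $M,K\ge\alpha N$, then w.h.p. every $W\in\mathbb C^{M\times K}$ with $\operatorname{rank}W\le N$ and $\|W\|\le4\sqrt{MK}$ satisfies

$$\operatorname{dist}(W,Z)\le C\,\big\||W|-|Z|\big\|_F .$$

The proof is in Section IV. The reverse inequality holds with constant one. In particular, the best fit to $B$ among these matrices is within $2C\|E_B\|_F$ of the field, for every $E_B$ and without using $A_0$.

**Theorem 2.** Let $E_A=\sigma E$, where $\sigma>0$ is fixed and $E$ is an independent standard complex Gaussian matrix. If $M,K\ge\alpha N$, then w.h.p., for all $E_B$ and $\lambda>0$, every solution of (MTLS) satisfies

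$$\frac{\|\hat A-A\|_F^2}{\|A_0-A\|_F^2}\le C\left(\frac NM+\frac{\log N}{N}+\frac1\lambda+\frac{\lambda\|E_B\|_F^2}{\sigma^2MNK}\right).$$

For exact measurements the last two terms vanish as $\lambda\to\infty$. The term $N/M$ corresponds to the matrix $Q$, which the measurements do not see.

*Proof.* Put $\hat r=\||\hat A\hat X|-B\|_F$ and $r=\hat r+\|E_B\|_F$. Comparison with the pair $(A,X)$, which is feasible w.h.p., gives

$$\|\hat A-A\|_F^2+\tfrac\lambda K\hat r^2\le\tfrac\lambda K\|E_B\|_F^2+2\sigma\operatorname{Re}\langle E,\hat A-A\rangle. \tag{3}$$

By Theorem 1, $\hat A\hat X$ is within $Cr$ of some $D_1ZD_2$ or $D_1\bar ZD_2$. Since $\sigma_N(Z)\ge\sqrt{MK}/2$, inequality (2) gives $\|P_{D_1A}^\perp\hat A\|_F\le Cr/\sqrt K$, or the same with $\bar A$.

Round the entries of $D_1$ to $N$th roots of unity. Then $\hat A-A$ is within $Cr/\sqrt K+C\sqrt{M/N}$ of one of $2N^M$ subspaces of dimension at most $N^2+1$. These subspaces do not depend on $E$. By a union bound, the projection of $E$ onto each has squared norm at most $C(N^2+M\log N)$. As $\|E\|_F^2=(1+o(1))MN$,

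$$\operatorname{Re}\langle E,\hat A-A\rangle\le C\sqrt{N^2+M\log N}\,\|\hat A-A\|_F+C\sqrt{MN/K}\,r+CM .$$

Insert this in (3) and apply $2ab\le a^2+b^2$. The term $\sigma M$ is at most $\sigma^2M\log N$ for large $N$. ∎

### C. Self-calibration algorithm

Give pairs the real inner product with norm $\|(H,G)\|^2=K\|H\|_F^2+M\|G\|_F^2$. The real linear map

$$\mathcal T_{A,X}(H,G)=\Big(\sqrt{K/M}\,A^*H,\ \ \sqrt{K/N}\,[\operatorname{Im}a_m^*h_m]_m,\ \ \sqrt{M/N}\,[\operatorname{Im}x_k^*g_k]_k\Big)$$

measures motion along the ambiguities $Q$, $D_1$ and $D_2$. The algorithm penalizes it through $\mathcal T_0=\mathcal T_{A_0,X_0}$.

**Algorithm 1.** The inputs are $A_0$, $B$, a step size $\mu$ and a radius $\omega$.

1. Replace $A_0$ by $\sqrt M A_0(A_0^*A_0)^{-1/2}$.
2. Let $\varphi(t)=\frac12-\exp(-t^2)$. Let column $k$ of $X_0$ be a leading eigenvector, of norm $\sqrt N$, of $\sum_m\varphi(B_{mk}/\sqrt N)\,\bar a_{0,m}a_{0,m}^T$.
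3. For $t=0,1,\dots$:
   - Set $R=A_tX_t-B\circ\operatorname{ph}(A_tX_t)$. Let $\tilde X$ be $X_t$ with its singular values clipped at $2\sqrt K$.
   - Set $(H,G)=(I-\mu\mathcal T_0^*\mathcal T_0)(A_t-A_0,X_t-X_0)-\mu\,(R\tilde X^*/K,\ A_t^*R/M)$.
   - Shrink the rows of $H$ and the columns of $G$ to norm at most $\omega\sqrt N$. Then clip the singular values of $H$ at $\omega\sqrt M$.
   - Set $(A_{t+1},X_{t+1})=(A_0+H,X_0+G)$.

An iteration uses $O(MNK)$ operations in matrix products, together with two thin singular value decompositions.

**Theorem 3.** There are absolute constants $\alpha,\delta,\mu,\omega>0$ such that the following holds w.h.p. when $M,K\ge\alpha N$. For all errors with

$$\|E_A\|\le\delta\sqrt M,\qquad \max_m\|(E_A)_{m,:}\|\le\delta\sqrt N,\qquad \max_k\|(E_B)_{:,k}\|\le\delta\sqrt{MN}, \tag{4}$$

there is a pair $(A_\star,X_\star)=(D_1AQ,Q^{-1}XD_2)$ such that

$$\|(A_t-A_\star,X_t-X_\star)\|\le(1-c)^t\sqrt{MNK}+C\|E_B\|_F .$$

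The same bound holds for $\operatorname{dist}(A_tX_t,Z)$, up to a constant factor.

The errors in (4) may be adversarial. Random calibration errors need not be small.

**Corollary 1.** Let $E_A=\sigma E$ as in Theorem 2, with any fixed $\sigma$, and let $E_B=0$. There is $\alpha(\sigma)$ such that, if $M,K\ge\alpha(\sigma)N$, the conclusion of Theorem 3 holds w.h.p. for Algorithm 1 run on the transposed problem after a polynomial-time preprocessing step.

Since $|Ax|=|A_\star Q^{-1}x|$ for every $x$, the limit $A_\star$ is exactly consistent with all later signals. They need no sensing vector corrections, and are determined up to their phase and the one fixed matrix $Q$.

## III. First-order reconstruction error

Let $\xi_k=x_k/\|x_k\|$, $\Xi=[\xi_1,\dots,\xi_K]$ and $\rho_{kl}=\xi_k^*\xi_l$. A subscript $J$ selects columns.

**Lemma 1.** For each $\epsilon\in(0,1/10)$ there are $\eta\in(0,\epsilon)$ and an integer $\alpha\ge1/\epsilon$ such that, for $M,K\ge\alpha N$, the following statements and their transposes hold w.h.p.

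- **(P1)** The singular values of $X$ lie in $(1\pm\epsilon)\sqrt K$. Also $\|x_k\|\in(1\pm\epsilon)\sqrt N$, and $|\rho_{kl}|\le\epsilon$ for $k\ne l$.
- **(P2)** $\|X_J\|\le\epsilon\sqrt K$ whenever $|J|\le\eta K$.
- **(P3)** The matrices $[\,|\rho_{kl}|^2-1/N\,]$ and $[\rho_{kl}^2]$ have norm at most $\epsilon K/N$. Also $\sum_l\big|N|\rho_{kl}|^2-1\big|\le\frac34K$ for each $k$.
- **(P4)** For any fixed $t>0$, each row of $Z$ has at most $2t^2K$ entries of modulus below $t\sqrt N$. Also $\sum_k|Z_{mk}|^4\le3N^2K$, and $|\sum_k(S_{mk}\bar S_{m'k})^j|\le\epsilon K$ for $m\ne m'$ and $j=2,4$.
- **(P5)** $\sum_k(\operatorname{Re}\bar S_{mk}h^Tx_k)^2+\frac KN(\operatorname{Im}a_m^*h)^2\ge\frac25K\|h\|^2$ for all $m,h$.
- **(P6)** $\||X^Ta|-|X^Ta'|\|\ge c\sqrt K\min_{|u|=1}\|a-ua'\|$ for all $a,a'$.

*Proof.* See Appendix A. ∎

We use three elementary facts. First, (P4) with $t=\sqrt\eta/2$ gives, for every $m$ and $p\in\mathbb C^K$,

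$$\|p\|\le\tfrac13\epsilon\eta\sqrt{NK}\quad\Longrightarrow\quad\#\{k:|p_k|>\epsilon|Z_{mk}|\}\le\eta K. \tag{5}$$

Second, for scalars $z\neq0$, $w=z+p$ and $s=\operatorname{ph}z$, Taylor's formula and the triangle inequality give

$$\big||w|-|z|-\operatorname{Re}\bar sp\big|+\big|w-|z|\operatorname{ph}w-s\operatorname{Re}\bar sp\big|\le C\min\{|p|,|p|^2/|z|\}. \tag{6}$$

Third,

$$2(\operatorname{Re}\bar sp)(\operatorname{Re}\bar sq)=\operatorname{Re}\bar pq+\operatorname{Re}\bar s^2pq. \tag{7}$$

The derivative of $(A,X)\mapsto|AX|$ is $\mathcal L(H,G)=\operatorname{Re}\big(\bar S\circ(HX+AG)\big)$. By (7), cancellation between $H$ and $G$ is governed by the form

$$\mathcal B(Y,Y')=\sum_{m,k}\bar S_{mk}^2Y_{mk}Y'_{mk}.$$

**Proposition 1.** For each $\epsilon>0$ there are $\alpha,\gamma>0$ such that the following hold w.h.p. when $M,K\ge\alpha N$.

(a) For all $H$ and $G$,
$$|\mathcal B(HX,AG)|\le\Big(\epsilon\sqrt K\|H\|_F+C\sqrt{K/M}\,\|A^*H\|_F\Big)\sqrt M\|G\|_F .$$

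(b) Every $\Lambda\in\mathbb C^{M\times K}$ of rank at most $\gamma N$ has a set of at most $\epsilon M$ exceptional rows such that $|\mathcal B(HX,\Lambda)|\le\epsilon\sqrt K\|H\|_F\|\Lambda\|_F$ for all $H$ vanishing on those rows.

*Proof.* See Appendix B. ∎

**Proposition 2.** There are absolute constants $\alpha,c_0>0$ such that, for $M,K\ge\alpha N$, w.h.p. all $e=(H,G)$ satisfy

$$\|\mathcal Le\|_F^2+\|\mathcal T_{A,X}e\|^2\ge c_0\|e\|^2 .$$

*Proof.* Expand $\|\mathcal Le\|_F^2$. Apply (P5) and its transpose to the two squares, and (7) to the cross term. The left side is then at least
$$\tfrac25\|e\|^2-|\langle HX,AG\rangle|-|\mathcal B(HX,AG)|.$$
We have $|\langle HX,AG\rangle|\le2\sqrt K\|A^*H\|_F\|G\|_F$. Proposition 1(a) with $\epsilon=1/5$ gives the lower bound $\frac15\|e\|^2-C\|\mathcal T_{A,X}e\|\|e\|$. Young's inequality completes the proof. ∎

## IV. Global reconstruction error

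In this section products of vectors are entrywise, and $\operatorname{av}$ is the average of the entries. Let $z_m,s_m\in\mathbb C^K$ be the rows of $Z$ and $S$, and let $L=X^T\mathbb C^N$.

### A. Tangent space geometry

The set $|L|$ has tangent space $\operatorname{Re}(\bar s_mL)$ at $|z_m|$, with complex span $\bar s_mL+s_m\bar L$. Suppose another subspace $L'$ explains $|z_m|$ with phases $s'$. If $|L'|$ has the same tangent space there, then $L'\subset s'\bar s_mL+s's_m\bar L$. The next lemma says that this nearly always happens, approximately.

**Lemma 2.** Fix $\epsilon$ and let $K=\alpha N$, with $\alpha$ from Lemma 1. There are $\nu_0,\alpha'>0$ such that the following holds w.h.p. when $M\ge\alpha'N$. For every $N$-dimensional $L'\subset\mathbb C^K$, all but $\epsilon M$ indices $m$ have this property: if $s'$ has unimodular entries and $s'|z_m|$ is within $\nu_0\sqrt{NK}$ of $L'$, then

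$$\|P_{\mathcal S}^\perp P_{L'}\|_F^2\le2\epsilon N,\qquad \mathcal S=s'\bar s_mL+s's_m\bar L. \tag{8}$$

*Proof.* See Appendix C. ∎

### B. Recovering the phases approximately

**Proposition 3.** For each $\delta>0$ there are $\alpha,\nu>0$ such that the following holds w.h.p. when $M,K\ge\alpha N$. Every $W$ of rank at most $N$ with $\||W|-|Z|\|_F\le\nu\sqrt{MNK}$ satisfies $\operatorname{dist}(W,Z)\le\delta\sqrt{MNK}$.

*Proof.* Fix a small $\epsilon$. Let $s'_m$ be the rows of $\operatorname{ph}W$, and put

$$u_m=s'_m\bar s_m,\qquad v_m=s'_ms_m,\qquad q_{mm'}=|\operatorname{av}(u_m\bar u_{m'})|^2+|\operatorname{av}(v_m\bar v_{m'})|^2 .$$

*Step 1: two tangent spaces.* First let $K$ be as in Lemma 2, and let $L'$ contain the rows of $W$. By (P1), $\|P_L-\frac NK\Xi^T\bar\Xi\|_F\le C\epsilon\sqrt N$. Hence (P3) gives, for all unimodular $u,u'$,

$$\operatorname{tr}P_{uL}P_{u'L}=N|\operatorname{av}(u\bar u')|^2+O(\epsilon N),\qquad \operatorname{tr}P_{uL}P_{u'\bar L}=O(\epsilon N). \tag{9}$$

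The first formula also holds for $\bar L$. If $P_1,P_2$ are projectors whose ranges sum to $\mathcal S$, expanding the square gives $\|P_1+P_2-P_{\mathcal S}\|_F^2\le2\operatorname{tr}P_1P_2$. So for $\mathcal S_m=u_mL+v_m\bar L$, equation (9) yields

$$\operatorname{tr}P_{\mathcal S_m}P_{\mathcal S_{m'}}=Nq_{mm'}+O(\sqrt\epsilon N).$$

If both rows satisfy (8), this trace is at least $\|P_{\mathcal S_m}P_{\mathcal S_{m'}}P_{L'}\|_F^2\ge(1-C\sqrt\epsilon)N$. Thus $q_{mm'}\ge1-C\sqrt\epsilon$.

*Step 2: general $K$.* Apply Step 1 to a uniformly random set $J$ of columns, of the size required by Lemma 2. By Markov's inequality, w.h.p. the conclusions of Lemmas 1 and 2 hold for $(A,X_J)$ for all but a fraction $\epsilon$ of the sets $J$. This event does not depend on $W$.

If $\nu\le\nu_0\sqrt\epsilon$, the distance hypothesis of Lemma 2 holds for all but a fraction $\epsilon$ of the pairs $(m,J)$. For unimodular $y$ we have $\mathbb E_J|\operatorname{av}y_J|^2\le|\operatorname{av}y|^2+1/|J|$. So for the full rows, the mean of $q_{mm'}$ over all pairs is at least $1-C\sqrt\epsilon$.

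*Step 3: a dichotomy.* For $m\ne m'$ let $y=u_m\bar u_{m'}$ and $\zeta=(s_m\bar s_{m'})^2$, so that $v_m\bar v_{m'}=y\zeta$. Put $\kappa_+=\operatorname{av}y$ and $\kappa_-=\operatorname{av}(y\zeta)$. By (P4), $|\operatorname{av}\zeta|$ and $|\operatorname{av}\zeta^2|$ are at most $\epsilon$. Therefore

$$0\le\operatorname{av}|y-\kappa_+-\kappa_-\bar\zeta|^2\le1-q_{mm'}+2\epsilon .$$

By Markov's inequality the right side is at most $\epsilon^{1/4}$ for all but a fraction $C\epsilon^{1/4}$ of pairs. Call those pairs *decided*. For a decided pair, compare

$$\operatorname{av}(\bar\zeta|y|^2)=O(\epsilon)\qquad\text{and}\qquad\operatorname{av}\big(\bar\zeta|\kappa_++\kappa_-\bar\zeta|^2\big)=\kappa_+\bar\kappa_-+O(\epsilon).$$

This gives $|\kappa_+\kappa_-|^2\le C\epsilon^{1/4}$. So one of $|\kappa_\pm|^2$ is at least $1-C\epsilon^{1/4}$ and the other is at most $C\epsilon^{1/4}$. The sign of the larger is the *type* of the pair. Type $+$ means that $u_m$ and $u_{m'}$ nearly agree up to a phase. Type $-$ means the same for $v$.

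*Step 4: one global type.* In a triangle of decided pairs, two have the same type. By the triangle inequality so does the third. By averaging, some $m_0,m_1$ form such a triangle with all but $C\epsilon^{1/4}M$ indices $m$. All those pairs $(m,m_0)$ have the type of $(m_0,m_1)$.

If it is $+$, take $D_2=\operatorname{diag}(u_{m_0})$. For a suitable $D_1$,
$$\|\operatorname{ph}W-D_1SD_2\|_F^2\le C\epsilon^{1/4}MK.$$
If it is $-$, the same holds with $v_{m_0}$ and $\bar S$. Cauchy–Schwarz and the fourth moment bound in (P4) give $\operatorname{dist}(W,Z)\le(\nu+C\epsilon^{1/16})\sqrt{MNK}$. ∎

### C. Proof of Theorem 1

Put $r=\||W|-|Z|\|_F$ and $d=\operatorname{dist}(W,Z)$. Fix a small absolute $\epsilon$ and take $\eta$ from Lemma 1. Take $\gamma$ from Proposition 1 with accuracy $\eta/2$. Then choose $\delta$ small in terms of $\epsilon,\eta,\gamma$, and take $\nu$ from Proposition 3.

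If $r>\nu\sqrt{MNK}$, then $d\le r+2\|Z\|_F\le Cr/\nu$ and we are done. Otherwise $d\le\delta\sqrt{MNK}$. After rephasing and possibly conjugating $W$, we have $d=\|\Delta\|_F$ with $\Delta=W-Z$. Write

$$\Delta=HX+AG+\Delta_\perp,\qquad H=P_A^\perp\Delta X^\dagger,\quad G=A^\dagger\Delta,\quad \Delta_\perp=P_A^\perp WP_{X^*}^\perp .$$

Then $e=(H,G)$ has $\|e\|\le Cd$.

*Step 1: $\Delta_\perp$ nearly has small rank.* By (2), its nuclear norm is at most

$$\|P_A^\perp P_W\|_F\,\|W\|\,\|P_{W^*}P_{X^*}^\perp\|_F\le Cd^2/\sqrt{MK}\le C\delta\sqrt N\,d .$$

Its best approximation $\Lambda$ of rank at most $\gamma N$ therefore has $\|\Delta_\perp-\Lambda\|_F\le C\delta d/\sqrt\gamma\le\epsilon d$.

Call a row *bad* if it is exceptional for $\Lambda$ in Proposition 1(b), or if that row of $\Delta$ has norm above $\sqrt{\delta NK}$. Define bad columns by transposition. There are at most $\eta M$ bad rows and $\eta K$ bad columns. Let $e'=(H',G')$ be $e$ with the bad rows of $H$ and the bad columns of $G$ set to zero.

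*Step 2: a bound for $\mathcal Le'$.* In a good row, (5) and (6) show that $|W|-|Z|$ and $\operatorname{Re}(\bar S\circ\Delta)$ differ by at most $C\epsilon|\Delta|$, except at $\eta K$ entries where they differ by at most $C|\Delta|$. At those entries $H'X$ is controlled by (P2). The same applies to $AG'$ in good columns. Hence

$$\big|\langle\operatorname{Re}(\bar S\circ\Delta),\mathcal Le'\rangle\big|\le C(r+\epsilon d)\|e'\| .$$

Now $\operatorname{Re}(\bar S\circ\Delta)=\mathcal Le'+\mathcal L(e-e')+\operatorname{Re}(\bar S\circ\Delta_\perp)$. Each of the last two terms contributes at most $C\epsilon d\|e'\|$ to the inner product:

- The matrix $(H-H')X$ is supported on the bad rows. There $H'X$ vanishes and $AG'$ has norm at most $\epsilon\|e'\|$ by (P2). The matrix $A(G-G')$ is treated symmetrically.
- The matrix $\Delta_\perp$ is orthogonal to $H'X$ and $AG'$. By (7), only the $\mathcal B$ terms remain, and Proposition 1(b) and its transpose bound them.

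We conclude that $\|\mathcal Le'\|_F^2\le C(r+\epsilon d)\|e'\|$.

*Step 3: a bound for $\mathcal T_{A,X}e'$.* Since $A^*H=0$, (P2) gives $\|A^*H'\|_F\le\epsilon\sqrt M\|H\|_F$. Optimality of the column and row phases gives

$$\operatorname{Im}x_k^*A^*Ag_k=0,\qquad \operatorname{Im}h_m^TXX^*\bar a_m=-\operatorname{Im}a_m^TGX^*\bar a_m .$$

The first identity and (P1) imply $|\operatorname{Im}x_k^*g_k|\le C\epsilon\sqrt N\|g_k\|$. So $Y=GX^*$ has $|\operatorname{Im}\operatorname{tr}Y|\le C\epsilon\sqrt{NK}\|G\|_F$.

The transpose of (P3) bounds the Gram matrix of the matrices $\bar a_ma_m^T/\|a_m\|^2-I/N$. It gives

$$\sum_m\Big|a_m^TY\bar a_m-\tfrac{\|a_m\|^2}{N}\operatorname{tr}Y\Big|^2\le C\epsilon MN\|Y\|_F^2 .$$

The second identity and (P1) now give $\frac KN\sum_m(\operatorname{Im}a_m^*h_m)^2\le C\epsilon d^2$. Altogether $\|\mathcal T_{A,X}e'\|\le C\sqrt\epsilon\,d$. Proposition 2 yields

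$$\sqrt M\|G'\|_F\le\|e'\|\le Cr',\qquad r'=r+\sqrt\epsilon\,d .$$

*Step 4: the remaining rows and columns.* Let $J$ be the set of good columns. By (P2), $X_J$ has $\sigma_N(X_J)\ge\sqrt K/2$ and satisfies (P6) with constant $c/2$.

Since $A^\dagger W_J=X_J+G_J$, the rows of $X_J$ are within Frobenius distance $\|G'\|_F$ of the row space of $W_J$. By (2) and the bound on $\|W\|$, some $A'$ has $\|W_J-A'X_J\|_F\le Cr'$. Applying (P6) to every row gives $\|W_J-D_1AX_J\|_F\le Cr'$ for some $D_1$.

Apply (2) again, now to the column space of $W$. Some $X'$ has $\|W-D_1AX'\|_F\le Cr'$. The transpose of (P6), applied to every column, gives $\|W-D_1ZD_2\|_F\le Cr'$ for some $D_2$.

Thus $d\le Cr+C\sqrt\epsilon\,d$, with $C$ independent of $\epsilon$. Taking $\epsilon$ small proves the theorem. ∎

## V. Convergence of the algorithm

Let $\mathcal C$ be the set of pairs $(A_0+H,X_0+G)$ with $\|H\|\le\omega\sqrt M$ and all $\|h_m\|,\|g_k\|\le\omega\sqrt N$. Clipping singular values multiplies $H$ on the right by a contraction, so it preserves the row bounds. All iterates therefore lie in $\mathcal C$.

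The events used in this section are unchanged when rows of $A$ or columns of $X$ are multiplied by phases.

**Lemma 3.** For each small $\omega$ there are $\delta,\alpha>0$ such that the following holds w.h.p. when $M,K\ge\alpha N$, for all errors satisfying (4). After rephasing the columns of $X$, there are $D_1,D_2,Q$ within $\omega$ of the identity in spectral norm such that $(A_\star,X_\star)=(D_1AQ,Q^{-1}XD_2)$ lies in $\mathcal C$ and

$$\mathcal T_0(A_\star-A_0,X_\star-X_0)=0 .$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 3.* Choose $\epsilon$ small compared with $c_0$, and $\omega\le\epsilon\eta/12$. Let $\mathcal L_\star$ and $S_\star$ be the analogues of $\mathcal L$ and $S$ at $(A_\star,X_\star)$. Then

$$\mathcal L_\star(H,G)=\mathcal L(D_1^{-1}HQ^{-1},\,QGD_2^{-1}).$$

So $\mathcal L_\star-\mathcal L$ has norm at most $C\omega$, as does $\mathcal T_0-\mathcal T_{A,X}$. Proposition 2 therefore holds for $\mathcal L_\star$ and $\mathcal T_0$ with constant $c_0/2$.

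Let $e_t=(H,G)=(A_t-A_\star,X_t-X_\star)$. Then

$$A_tX_t-A_\star X_\star=HX_\star+A_\star G+HG,\qquad\|HG\|_F\le2\omega\|e_t\| .$$

The minimum in (6), evaluated at a sum of three terms, is at most nine times the sum of its three values. For $HX_\star$, apply (5) and (P2) in each row. For $A_\star G$, apply their transposes in each column. This gives

$$\|R-S_\star\circ\mathcal L_\star e_t\|_F\le C\epsilon\|e_t\|+\|E_B\|_F. \tag{10}$$

By Lemma 3, the descent direction is $p=(R\tilde X^*/K,A_t^*R/M)+\mathcal T_0^*\mathcal T_0e_t$. Clipping is nonexpansive, so $\|\tilde X-X_\star\|_F\le\|G\|_F$. Hence $H\tilde X+A_tG$ is within $4\omega\|e_t\|$ of $HX_\star+A_\star G$. By (10),

$$\langle p,e_t\rangle=\operatorname{Re}\langle R,H\tilde X+A_tG\rangle+\|\mathcal T_0e_t\|^2\ge\tfrac{c_0}4\|e_t\|^2-C\|E_B\|_F\|e_t\| ,$$

and $\|p\|\le C(\|e_t\|+\|E_B\|_F)$.

Each shrinking or clipping step is a projection onto a convex set containing $(A_\star,X_\star)$. For small absolute $\mu$ it follows that

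$$\|e_{t+1}\|^2\le\|e_t-\mu p\|^2\le(1-c)\|e_t\|^2+C\|E_B\|_F^2 .$$

Since $\|e_0\|\le2\omega\sqrt{MNK}$ and $\|A_tX_t-A_\star X_\star\|_F\le C\|e_t\|$, the theorem follows. ∎

Corollary 1 is proved in Appendix E.

## VI. Conclusion

A number of unknown signals proportional to the dimension determines the field stably, denoises the sensing vectors, and allows exact recovery from a calibration with any fixed signal-to-noise ratio. This carries out the multi-signal program proposed in [1] for the Gaussian model.

The constants are not optimized, and we have run no experiments. The Lipschitz bound in Theorem 1 uses the spectral norm constraint, although Proposition 3 does not. Algorithm 1 finds a pair equivalent to the truth, but we do not show that it minimizes (MTLS). The main remaining question is whether the field can be found in polynomial time with $M,K=O(N)$ and no calibration at all.

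## Appendix A: Proof of Lemma 1

We use standard concentration and covering bounds from [19]. Statement (P1) follows from the bounds for Gaussian singular values and $\mathbb P(|\rho_{kl}|^2>t)=(1-t)^{N-1}$. A union bound over $J$ gives $\|X_J\|\le C\sqrt N+C\sqrt{K\eta\log(1/\eta)}$, and hence (P2).

The matrices in (P3) are Gram matrices of the iid vectors $w_k=\xi_k\xi_k^*-I/N$ and $w_k=\xi_k\otimes\xi_k$. By unitary invariance, $\mathbb Ew_kw_k^*$ is a scalar at most $2/N^2$ on the traceless matrices and the symmetric tensors, respectively.

Let $\Gamma$ be either Gram matrix with its diagonal removed. Given $\xi_k$ and $\xi_l$, the entry $N^2(\Gamma^2)_{kl}$ is a sum of at most $K$ iid terms. Their moments of every order are bounded uniformly in $N$. Their mean is at most $2|\langle w_k,w_l\rangle|$ in modulus, which is $o(1)$ w.h.p. for $k\ne l$. By Rosenthal's inequality, w.h.p. these entries are at most $\epsilon^2K/8$ off the diagonal and $3K$ on it. Row sums give $\|\Gamma\|\le\epsilon K/(2N)$, and the removed diagonal has norm at most one. The last part of (P3) follows from $\mathbb E\big|N|\rho_{kl}|^2-1\big|=2(1-1/N)^N<0.74$ and concentration given $\xi_k$.

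For (P4), condition on $A$, so that each sum has iid terms. The mean of $(S_{mk}\bar S_{m'k})^j$ is $o(1)$ because the correlation of $a_m$ and $a_{m'}$ is $o(1)$.

For (P5), write $h=\beta a_m/\|a_m\|+h^\perp$ with $a_m^*h^\perp=0$. Each summand has mean $(\operatorname{Re}\beta)^2+\frac12\|h^\perp\|^2$. Now use concentration of subgaussian sample covariances.

Finally, by [3, Sec. 5], for $K\ge CN$ and with probability at least $1-C\exp(-cK)$, every Hermitian $Y$ of rank at most two has $\sum_k|x_k^*Yx_k|\ge cK\|Y\|$. Take $Y=\bar aa^T-\bar a'a'^T$, for which $\|Y\|\ge c(\|a\|+\|a'\|)\min_{|u|=1}\|a-ua'\|$. Cauchy–Schwarz gives (P6). ∎

## Appendix B: Proof of Proposition 1

We prove the bounds with $C\epsilon^{1/4}$ in place of $\epsilon$. Take $\eta,\alpha$ from Lemma 1 and put $\tau=\sqrt\eta/3$. The function $\phi(z)=\bar z^2/\max(|z|,\tau)^2$ is $2/\tau$-Lipschitz. By (P4), $\phi(a_m^T\xi_k)=\bar S_{mk}^2$ at all but $\eta K$ entries of each row. By (P2), making this replacement changes $\mathcal B(HX,Y)$ by at most $\epsilon\sqrt K\|H\|_F\|Y\|_F$.

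Assume first that $\alpha N\le K\le2\alpha N$, and condition on an $X$ satisfying (P1)–(P3). Put

$$\ell=\sqrt{K/N},\qquad\Psi_a=\Xi\operatorname{diag}\phi(\Xi^Ta),\qquad\text{so that}\quad\|\Psi_a\|\le2\ell .$$

*One row.* Fix $u\in\mathbb C^K$ and $F\in\mathbb C^{N\times K}$ with $\|u\|^2+\|F\|_F^2\le1$. Let $a$ be standard Gaussian and $z_k=a^T\xi_k$. Define

$$w=u+F^Ta,\qquad\beta_k=\xi_k^*f_k,\qquad\kappa=\mathbb E\,\phi(z_k)z_k^2\in[0,1],\qquad t_F=\frac\kappa N\sum_k\beta_k .$$

Note that $|t_F|\le\ell/\sqrt N$. We claim that $v=\Psi_aw-t_F\bar a$ satisfies

$$\mathbb P\big(\|v\|>C\sqrt\epsilon\,\ell\big)\le2\exp\big(-c_\epsilon\min\{N,\|F\|^{-2}\}\big) \tag{11}$$

for some $c_\epsilon>0$.

We use the complex Hermite expansion [20]. It identifies $L^2$ of the Gaussian measure with the orthogonal sum of the spaces $\operatorname{Sym}^p\mathbb C^N\otimes\overline{\operatorname{Sym}^q\mathbb C^N}$, where $p$ and $q$ are the degrees in $a$ and $\bar a$.

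Write $w_k=u_k+\beta_kz_k+w_k^\perp$, where $w_k^\perp$ is linear in $a$ and independent of $z_k$. By rotation symmetry, $\phi(z_k)$ has only components with $q=p+2$, and $\phi(z_k)z_k$ has only components with $q=p+1$. Hence

$$\phi(z_k)w_k=\kappa\beta_k\bar z_k+\psi_k,$$

where every component of $\psi_k$ has the form $y\otimes\bar\xi_k^{\otimes q}$ with $q\ge2$. It follows that $|\mathbb E\psi_k\bar\psi_l|\le|\rho_{kl}|^2\|\psi_k\|_{L^2}\|\psi_l\|_{L^2}$. Also $\sum_k\|\psi_k\|_{L^2}^2\le\mathbb E\|w\|^2\le1$. By (P1) and (P3),

$$\mathbb E\|v\|^2\le\Big\|\sum_k\beta_k\big(\xi_k\xi_k^*-I/N\big)\Big\|_F^2+\max_k\sum_l|\rho_{kl}|^3\le\epsilon\ell^2+1+\epsilon\|\Xi\|^2\le C\epsilon\ell^2 .$$

Define $\tilde v$ like $v$, but with each $w_k$ projected onto the disc of radius $2/\sqrt{\eta K}$. If $\|w\|\le2$, at most $\eta K$ entries change, so $\|v-\tilde v\|\le C\epsilon\ell$ by (P2). Markov's inequality then shows that $\|\tilde v\|$ has median at most $C\sqrt\epsilon\,\ell$.

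The map $a\mapsto\tilde v$ has Lipschitz constant at most $C_\epsilon\ell(N^{-1/2}+\|F\|)$. The function $\|w\|$ is $\|F\|$-Lipschitz with mean at most one. Gaussian concentration for both proves (11).

*Uniformity.* Let $n=\lfloor\gamma N\rfloor$. Consider pairs $(U,F)$ where $U\in\mathbb C^{K\times n}$ has orthonormal columns, $\|F\|_F\le1$ and $\|F\|\le n^{-1/2}$. Call $a$ *good* for $(U,F)$ if

$$\|\Psi_aU\|\le C\sqrt\epsilon\,\ell\qquad\text{and}\qquad\|\Psi_aF^Ta-t_F\bar a\|\le C\sqrt\epsilon\,\ell .$$

Apply (11) to $F$, and to a $\frac12$-net of at most $25^n$ unit vectors in the range of $U$. For small $\gamma$, a Gaussian $a$ fails to be good with probability at most $\exp(-c'_\epsilon N)$.

The pairs have an $\epsilon$-net of size at most $(C/\epsilon)^{4NK}$, in spectral norm for $U$ and Frobenius norm for $F$. For each net point, more than $\eta M$ rows fail with probability at most $2^M\exp(-c'_\epsilon\eta NM)$. Because $K\le2\alpha N$, the union bound succeeds when $M/N$ is large.

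*Conclusion.* Let $\|G\|_F=1$. Split $G=G_1+F$, where $G_1$ keeps the top $n$ singular values, and let the range of $U$ contain that of $G_1^T$. Let $(U',F')$ be a nearby net point. The norm of $\Psi_{a_m}G^Ta_m-t_{F'}\bar a_m$ is at most

$$C\sqrt\epsilon\,\ell\,(1+\|G_1^Ta_m\|)+2\ell\|(F-F')^Ta_m\|$$

on good rows, and at most $2\ell(1+\|G^Ta_m\|)$ on the others. The transposes of (P1) and (P2) give

$$\sum_m\|\Psi_{a_m}G^Ta_m-t_{F'}\bar a_m\|^2\le C\epsilon\ell^2M .$$

After the factors $\|x_k\|/\sqrt N$ are absorbed into the columns of $G$, the smoothed form equals $\sqrt N\sum_mh_m^T\Psi_{a_m}G^Ta_m$. Since $|\sum_mh_m^T\bar a_m|\le\sqrt N\|A^*H\|_F$, part (a) follows. Part (b) follows from the bound on $\|\Psi_{a_m}U\|$, with the range of $U$ containing the similarly rescaled rows of $\Lambda$.

For general $K$, partition the columns into blocks of size between $\alpha N$ and $2\alpha N$. Part (a) follows by summing over blocks with Cauchy–Schwarz. For (b), call a row exceptional if it fails in more than a fraction $\sqrt\eta$ of the blocks. There are at most $\sqrt\eta M$ such rows. In any other row the failed blocks contribute at most $C\eta^{1/4}\sqrt K\|h_m\|\|\Lambda_{m,:}\|$. ∎

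## Appendix C: Proof of Lemma 2

Condition on an $X$ satisfying (P1) and (P6), and fix $L'$. Let $z=X^Ta/\sqrt N$ with $a$ standard Gaussian. Its density on $L$ is at most $(CN/K)^N$. Let $\tau>0$ be small in terms of $\epsilon$ and $\alpha$.

Call $z$ *regular* if $\|z\|\le2\sqrt K$, no entry is zero, and at most $2\sqrt\tau K$ entries have modulus below $\tau^{1/4}$. Call a regular $z$ *bad* if there are $w\in L'$ and a unimodular $s'$ such that

$$\big\|w-s'|z|\big\|\le\tau^2\sqrt K\qquad\text{and}\qquad\|P_{\mathcal S}^\perp P_{L'}\|_F^2>\epsilon N,$$

where $\mathcal S=s'\bar sL+s's\bar L$ and $s=\operatorname{ph}z$. We show that $z$ is bad with probability at most $\exp(-N)$.

*Localization.* Cover the ball of radius $3\sqrt K$ in $L'$ by $(C/\tau)^{2N}$ balls of radius $\tau\sqrt K$. In each ball that contains a witness, fix one bad triple $(z_0,w_0,s'_0)$, and put $s_0=\operatorname{ph}z_0$.

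Let $z$ be any bad point with a witness $w$ in the same ball. Then $\||z|-|z_0|\|\le4\tau\sqrt K$. By (P6), $z=\exp(i\theta)(z_0+h)$, where

$$\|h\|\le C\tau\sqrt K,\qquad h\in L_0=\{h\in L:\operatorname{Im}z_0^*h=0\}.$$

Also $w=s'_0|z_0|+h'$, where $\|h'\|\le3\tau\sqrt K$ and $h'$ is within $\tau^2\sqrt K$ of $L'$.

Let $I$ be the set of indices where $|z_{0,k}|<\tau^{1/4}$ or $|h_k|+|h'_k|>\sqrt\tau$. Then $|I|\le C\sqrt\tau K$. For small $\tau$ we have $|I|\le\epsilon N/4$, and there are at most $2^N$ possible sets $I$.

Put $T=\operatorname{Re}(\bar s_0L)$, $T'=\operatorname{Re}(\bar s'_0L')$ and $T''=T'+\mathbb R^I$. Applying (6) to $|z|$ and $|w|$ outside $I$ shows that $y=\operatorname{Re}(\bar s_0h)\in T$ satisfies

$$\|y\|\le C\tau\sqrt K,\qquad\|P_{T''}^\perp y\|\le C\tau^{5/4}\sqrt K. \tag{12}$$

*Volume.* Differentiating (P6) gives $\|\operatorname{Re}(\bar s_0h)\|\ge c\|h\|$ on $L_0$. In particular $\dim T=2N-1$, while $\dim T'\le2N$. The complex span of $T$ is $\bar s'_0\mathcal S$, and that of $T'$ contains $\bar s'_0L'$. Since the fixed triple is bad,

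$$\epsilon N<\|P_T^\perp P_{T'}\|_F^2\le1+\|P_{T'}^\perp P_T\|_F^2\le1+|I|+\|P_{T''}^\perp P_T\|_F^2 .$$

So $\|P_{T''}^\perp P_T\|_F^2\ge\epsilon N/2$, and at least $\epsilon N/4$ singular values of $P_{T''}^\perp P_T$ are at least $\sqrt{\epsilon/8}$.

The set (12) lies in the ellipsoid $\|y\|^2+\tau^{-1/2}\|P_{T''}^\perp y\|^2\le C\tau^2K$. Its volume in $T$ is therefore at most

$$(C\tau)^{2N-1}\big(\tau^{1/4}\sqrt{8/\epsilon}\big)^{\epsilon N/4}$$

times the volume of the ball of radius $\sqrt K$. Passing from $y$ to $h$ costs a factor $C^N$. The map $(\theta,h)\mapsto z$ has Jacobian at most $3\sqrt K$. Multiply by the density bound and sum over the balls and the sets $I$. For small $\tau$ and large $N$,

$$\mathbb P(z\text{ is bad})\le C^N\tau^{-1}\big(\tau^{1/4}\sqrt{8/\epsilon}\big)^{\epsilon N/4}\le\exp(-N).$$

*Uniformity.* The projectors $P_{L'}$ have a $\tau^2/4$-net in spectral norm of size at most $(C/\tau^2)^{2NK}$. For each net point, more than $\epsilon M$ of the vectors $z_m/\sqrt N$ are bad with probability at most $2^M\exp(-\epsilon NM)$. The union bound succeeds when $M/N$ is large.

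All these vectors are regular w.h.p. by (P1) and (P4). Passing to a net point changes the distance to the subspace by at most $\tau^2\sqrt K/2$. It changes $\|P_{\mathcal S}^\perp P_{L'}\|_F^2$ by at most $\tau^2N\le\epsilon N$. The lemma follows with $\nu_0=\tau^2/2$. ∎

## Appendix D: Proof of Lemma 3

Here take $\epsilon$ small compared with $\omega$, take $\eta$ from Lemma 1, and take $\delta$ small compared with $\epsilon\sqrt\eta$. Enlarge $\alpha$ so that Lemma 1 also holds with accuracy $\delta$. Step 1 of the algorithm multiplies $A_0$ on the right by $I+O(\delta)$. Afterwards $A_0^*A_0=MI$, and (4) holds with $C\delta$.

*The signals.* Given $x_k$, the matrix $\frac1M\sum_m\varphi(|a_m^T\xi_k|)\bar a_ma_m^T$ has mean $\frac14\xi_k\xi_k^*$. By Bernstein's inequality and a net, w.h.p. it is within $\epsilon$ of this mean for every $k$.

The weights used by the algorithm differ from these by at most $C\delta\sqrt M$ in Euclidean norm. So at most $\eta M$ of them differ by more than $\epsilon$. By the transposes of (P1) and (P2), changing the weights and replacing $A$ by $A_0$ moves the matrix by at most $C\epsilon$. Eigenvector perturbation gives $\|x_{0,k}-x_k\|\le C\epsilon\sqrt N$ after rephasing $x_k$.

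*The sensing vectors.* For $\theta\in[-b,b]^M$ put $\Theta=\operatorname{diag}\theta$, $D_1=\exp(i\Theta)$ and

$$Y_\theta=A_0^*D_1A/M=I+iA^*\Theta A/M+O(\delta+b^2).$$

With $Q=Y_\theta^{-1}$ and $A_\star=D_1AQ$ we have $A_0^*(A_\star-A_0)=0$. Differentiation and (P1) give

$$-\frac MN\frac{\partial\log|\det Y_\theta|}{\partial\theta_m}=\frac{\operatorname{Im}a_{0,m}^*a_{\star,m}}N=\theta_m-\frac1M\sum_{m'}\frac{N|a_m^*a_{m'}|^2}{\|a_m\|^2\|a_{m'}\|^2}\,\theta_{m'}+O(\delta+b^2).$$

By the transpose of (P3), the weighted average on the right is within $\frac34b$ of $\operatorname{av}\theta$.

Choose $\theta$ to maximize $|\det Y_\theta|$ on the box. Suppose one coordinate equals $b$ and another equals $-b$. The signs of the two partial derivatives then force $2b\le\frac32b+C(\delta+b^2)$. This is false for $b=4C\delta$ and small $\delta$.

Adding a constant to $\theta$ preserves $|\det Y_\theta|$, so we can move the maximizer into the interior of the box. There all partial derivatives vanish, and $\operatorname{Im}a_{0,m}^*a_{\star,m}=0$ for every $m$.

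Finally choose $D_2$ so that each $x_{0,k}^*x_{\star,k}$ is positive. Then $D_1,Q,D_2$ are within $C\epsilon$ of the identity, and $(A_\star,X_\star)\in\mathcal C$. ∎

## Appendix E: Proof of Corollary 1

We construct an estimate $X_{\rm in}$ of $X$, up to column phases, that satisfies the transposed form of (4). Split the rows into halves $I_1$ and $I_2$. Split the columns into blocks $J$ with $N\le|J|\le2N$. Let $\epsilon$ be small and $b$ large, both depending on $\sigma$.

Apply step 2 of Algorithm 1 to the rows in $I_1$, without step 1. The mean of each summand is $\frac14\xi_k\xi_k^*+o(1)$, because $\mathbb E\varphi(|z|)=0$ for $z\sim\mathcal{CN}(0,1)$. For large $\alpha(\sigma)$, the unit eigenvectors are therefore within $\epsilon$ of the $\xi_k$, after rephasing $X$.

In each block, find $U_J$ with $\|U_J\|\le4$ whose columns $u_k$ are within $2\epsilon$ of those eigenvectors. This convex problem is feasible with slack, since $\|\Xi_J\|\le3$ w.h.p. Let $\chi$ be the projection onto the disc of radius $b$, and set

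$$x_{{\rm in},k}=\frac{4\sqrt N}{|I_2|}\sum_{m\in I_2}\bar a_{0,m}\,\varphi(B_{mk}/\sqrt N)\,\chi(a_{0,m}^Tu_k).$$

Condition on $X$ and the first half. Put $z=a^T\xi_k$, $w=a_0^Tu_k$ and $f=\varphi(\|x_k\||z|/\sqrt N)\chi(w)$. Gaussian integration by parts gives

$$\mathbb E\,\bar a_0f=\xi_k\,\mathbb E\,\partial_zf+(1+\sigma^2)\,u_k\,\mathbb E\,\partial_wf .$$

Let $b,N\to\infty$ and $\epsilon\to0$. By dominated convergence, uniformly in $k$, the two expectations on the right tend to $\mathbb E|z|^2\exp(-|z|^2)=\frac14$ and $\mathbb E\varphi(|z|)=0$. Since $\Xi_J$ and $U_J$ have bounded norm, we can arrange that $\|\mathbb EX_{{\rm in},J}-X_J\|\le\delta\sqrt N/2$.

For a unit vector $q\in\mathbb C^J$, the variable $\sum_{k\in J}q_k\varphi(B_{mk}/\sqrt N)\chi(a_{0,m}^Tu_k)$ is an odd function of row $m$ of $(A,E)$. Its Lipschitz constant depends only on $b$ and $\sigma$, so it is subgaussian. Bernstein's inequality and nets give, w.h.p.,

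$$\|X_{{\rm in},J}-\mathbb EX_{{\rm in},J}\|\le C_{b,\sigma}\sqrt N\sqrt{N/M}\le\delta\sqrt N/2 .$$

Thus every block of $X_{\rm in}-X$ has norm at most $\delta\sqrt N$. Its columns satisfy the same bound, and $\|X_{\rm in}-X\|\le\delta\sqrt K$. Theorem 3 is uniform over the errors and invariant under rephasing, so it applies to the measurements $B^T$ with calibration $X_{\rm in}^T$. ∎
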